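# On the Ioffe Geometric Subdifferential of Saturated Functions without Fréchet Subgradients

Claude

*Autonomous unpublished manuscript*

We prove that a Banach space fails to be Asplund if and only if it carries a nonexpansive function whose Fréchet subdifferential is empty, and whose Clarke subdifferential is the dual unit ball, at every point. This answers a question of Pérez-Aros, Salas and Vilches. In separable spaces, the ball can be replaced by a weak* compact convex set exactly when that set is not norm separable. In both settings, the Ioffe geometric subdifferential of such a function can equal the Clarke subdifferential, and it is forced to do so precisely when the extreme points of the set are weak* dense in it.

*Keywords:* Ioffe geometric subdifferential, saturated function, Fréchet subdifferential, Asplund space, Radon–Nikodým property.

*2020 Mathematics Subject Classification:* 49J52, 46B22, 46G05.

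## 1. Introduction

Let $X$ be a Banach space and $f\colon X\to\mathbb R$ be a nonexpansive function. Its Fréchet, Ioffe geometric and Clarke subdifferentials satisfy

$$\partial_F f(x)\subseteq \partial_G f(x)\subseteq \partial_C f(x)\subseteq \mathbb B_{X^*}.$$

We say that $f$ is *saturated* if the last inclusion is an equality at every point.

Each end of this chain can lose all information about $f$. If $X$ is not Asplund, it has an equivalent rough norm [8, 14], and the negative of that norm has no Fréchet subgradient at any point. At the other end, Borwein and Wang [3] showed that saturated functions are generic in separable spaces. In [2] this was extended to all Banach spaces. It was also shown there that, in separable spaces, every nonempty weak* compact convex set is a constant geometric subdifferential. We refer to [7] for explicit saturated functions, and to [1, 6, 13] for nonconvex geometric subdifferentials in finite dimensions.

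At the end of their study of supremum functions, Pérez-Aros, Salas and Vilches [17, Section 5] asked whether one function can have both defects. They further asked whether this can happen in a $\beta$-smooth space, and how the geometric subdifferential would then behave.

Neither of the known constructions gives an answer. The negative of a norm is concave, so in a separable space its Clarke subdifferential is generically a singleton. The category method of [2, 3] also fails, because on $\ell^1$ the functions without Fréchet subgradients form a nowhere dense set (Remark 4.9).

Here we answer these questions. Let $K\subseteq X^*$ be nonempty, weak* compact and convex, and assume that *$X$ is separable or $K$ has nonempty interior*. We prove the following.

- There is a Lipschitz function with $\partial_Ff\equiv\emptyset$ and $\partial_Cf\equiv K$ if and only if $K$ fails the Radon–Nikodým property (Theorem 4.4). In particular, both defects occur together in every non-Asplund space, with its given norm.
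- If $K$ fails this property, then the weak* closure of any nonempty, connected, relatively weak* open subset of $K$ is the constant geometric subdifferential of a function with neither Fréchet subgradients nor Fréchet supergradients (Theorem 4.4).
- In the same case, the geometric subgradients that the conditions $\partial_Ff\equiv\emptyset$ and $\partial_Cf\equiv K$ force on $f$ are exactly the elements of the weak* closure of the set of extreme points of $K$ (Theorem 4.6).

On $\ell^\infty(T)$ with $T$ infinite, we obtain a saturated function without even Hadamard subgradients (Corollary 4.7). We also characterize the norms for which a saturated function can lack Fréchet $\varepsilon$-subgradients for a fixed $\varepsilon>0$ (Theorem 4.8).

The main difficulty is that the two defects compete. If $K$ has small slices, a function whose slopes lie in one of them is almost differentiable. Thus saturation forces arbitrarily good approximate subgradients on a dense set. We let the slopes vary slowly with the scale, and we arrange that at each single point a definite amount of roughness returns at infinitely many scales.

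The logarithmic cut-off that we use is a classical device, applied here in the spirit of the flexibility of open differential relations [10]. The initial rough function comes from the tree construction of Stegall [19]. The necessity part of the main theorem follows from the differentiability theorems of Preiss [18] and of Lindenstrauss and Preiss [15].

Section 2 fixes the notation and collects the known results that we need. Section 3 develops the gluing procedure. The main results are proved in Section 4, and Section 5 discusses their scope.

## 2. Preliminaries

Throughout, $X$ is a nonzero real Banach space with dual $X^*$ and closed unit ball $\mathbb B_X$. Open and closed balls are written $B(x,r)$ and $B[x,r]$, and $\operatorname{dens}X$ is the density character of $X$. For $K\subseteq X^*$, we denote by $\sigma_K$ its support function, by $\operatorname{ext}K$ the set of its extreme points, and by $K|_Y$ the set of restrictions of its elements to a subspace $Y$. In $X^*$, interiors refer to the norm topology and connectedness refers to the $w^*$-topology.

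Let $f\colon X\to\mathbb R$ be locally Lipschitz. For $\varepsilon\ge0$, the *Fréchet $\varepsilon$-subdifferential* is

$$\partial_{F,\varepsilon}f(x):=\Big\{x^*\in X^*:\ \liminf_{h\to0}\frac{f(x+h)-f(x)-\langle x^*,h\rangle}{\|h\|}\ge-\varepsilon\Big\},$$

and $\partial_F:=\partial_{F,0}$. The *Mordukhovich subdifferential* $\partial_Mf(x)$ consists of the $w^*$-limits of sequences $x_n^*\in\partial_{F,\varepsilon_n}f(x_n)$ with $x_n\to x$ and $\varepsilon_n\to0$ (see [16]). For a subspace $L\subseteq X$, we put

$$\partial^-_Lf(x):=\Big\{x^*\in X^*:\ \langle x^*,h\rangle\le\liminf_{t\to0^+}\frac{f(x+th)-f(x)}{t},\ \forall h\in L\Big\}.$$

The *Hadamard subdifferential* is $\partial^-f(x):=\partial_X^-f(x)$. It contains the viscosity $\beta$-subdifferential for every bornology $\beta$. For locally Lipschitz functions, the *Ioffe geometric subdifferential* is given by

$$\partial_Gf(x)=\bigcap_{L}\ \bigcap_{r>0}\ \operatorname{cl}^{w^*}\bigcup_{y\in B(x,r)}\partial^-_Lf(y),\tag{1}$$

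where $L$ runs over the finite-dimensional subspaces of $X$. For (1) and for the next proposition, see [5, 11, 12].

**Proposition 2.1.** *Let $f\colon X\to\mathbb R$ be locally Lipschitz.*

(i) *The graph of $\partial_Gf$ is norm$\,\times\,w^*$ closed, its values are nonempty and $w^*$-compact, and $\partial_Cf(x)=\overline{\operatorname{co}}^{w^*}\partial_Gf(x)$.*

(ii) *If $g$ is convex and continuous and $f+g$ has a local minimum at $x$, then $0\in\partial_Gf(x)+\partial g(x)$.*

(iii) *If $K$ is convex and $w^*$-compact, then $\partial_Cf(x)\subseteq K$ for all $x$ if and only if $f(x)-f(y)\le\sigma_K(x-y)$ for all $x,y$.*

A convex $w^*$-compact set $K$ has the *Radon–Nikodým property* (RNP) if and only if $K|_Y$ is norm separable for every separable subspace $Y\subseteq X$ (see [4, Chapter 4]). We only use this description. For separable $X$, it says that $K$ is norm separable. For $K$ with nonempty interior, it says that $X$ is Asplund.

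**Proposition 2.2** ([15, 18]). *A Lipschitz function $f\colon X\to\mathbb R$ has a point of Fréchet differentiability in each of the following cases:*

(i) *$X$ is Asplund;*

(ii) *$X$ is separable and the $w^*$-closure of the set of Gâteaux derivatives of $f$ is norm separable.*

To exclude subgradients, we use the quotient

$$\Delta_tf(x;h):=\frac{2f(x)-f(x+th)-f(x-th)}{t},\qquad t>0.$$

Adding the subgradient inequalities for $h$ and $-h$ gives

$$\partial_{F,\varepsilon}f(x)\ne\emptyset\ \Longrightarrow\ \limsup_{t\to0^+}\ \sup_{h\in\mathbb B_X}\Delta_tf(x;h)\le2\varepsilon,\tag{2}$$

$$\partial^-f(x)\ne\emptyset\ \Longrightarrow\ \limsup_{t\to0^+}\ \max_{h\in S}\Delta_tf(x;h)\le0\quad\text{for every finite }S\subseteq X.\tag{3}$$

The following stability property is standard. We include its short proof.

**Lemma 2.3.** *Let $M\subseteq X^*$ be $w^*$-compact, and let $f_n$ be locally Lipschitz functions with $\partial_Cf_n(x)\subseteq M$ for all $x$. If $f_n\to f$ uniformly, then $f$ is Lipschitz and $\partial_Gf(x)\subseteq M$ for all $x$.*

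*Proof.* By Proposition 2.1(iii), applied to a ball containing $M$, the functions $f_n$ have a common Lipschitz constant. Hence $f$ is Lipschitz.

Fix $x^*\in\partial_Gf(x)$, a finite-dimensional subspace $L$ and $\varepsilon>0$. By (1), there are $y\in X$ and $y^*\in\partial_L^-f(y)$ with $\|(x^*-y^*)|_L\|<\varepsilon$. Since $f$ is Lipschitz and $L$ is finite-dimensional, the function

$$L\ni h\mapsto f(y+h)-\langle y^*,h\rangle+\varepsilon\|h\|$$

has a strict local minimum at $0$. For large $n$, the same function with $f_n$ in place of $f$ therefore has a local minimum on $L$. The Clarke sum and chain rules give $y^*|_L\in M|_L+\varepsilon\mathbb B_{L^*}$. As $L$ and $\varepsilon$ are arbitrary, $x^*\in\operatorname{cl}^{w^*}M=M$. □

## 3. A gluing procedure for Lipschitz functions

In this section, $d$ is a pseudometric on $X$ with $d(x,y)\le\|x-y\|$. Its open and closed balls are denoted by $B_d(x,r)$ and $B_d[x,r]$. A set is *$d$-separated* if the distances between its distinct points have a positive lower bound.

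Let $\operatorname{Lip}(d)$ be the space of real functions on $X$ that are Lipschitz for $d$, endowed with the seminorm $L_d$ given by the least Lipschitz constant. Its open subsets are stable under addition of constants. Their components are open and polygonally connected.

**Definition 3.1.** Let $\Omega\subseteq\operatorname{Lip}(d)$. A function $g\colon X\to\mathbb R$ is *of class $\Omega$ at $x$* if it coincides with a member of $\Omega$ on some ball $B_d(x,r)$.

**Lemma 3.2.** *Let $\Omega\subseteq\operatorname{Lip}(d)$ be open and connected, and let $u,v\in\Omega$, $z\in X$ and $r>0$. There is a function $w$, of class $\Omega$ at every point, such that $w=u$ outside $B_d(z,r)$, $|w-u|\le r$ on $X$, and $w-v$ is constant on some $d$-ball centered at $z$.*

*Proof.* Suppose first that the segment $[u,v]$ lies in $\Omega$. Adding a constant to $v$, we may assume that $e:=v-u$ vanishes at $z$. Put $L:=L_d(e)$. By compactness, there is $\eta>0$ such that every function within $L_d$-distance $2\eta L$ of $[u,v]$ belongs to $\Omega$. Choose $s\in(0,r]$ with $Ls\le r$ and define

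$$\chi(x):=\min\Big\{1,\ \eta\log^+\frac{s}{d(x,z)}\Big\},\qquad w:=u+\chi e,$$

where $\chi(x)=1$ if $d(x,z)=0$. Then $w=u$ outside $B_d(z,s)$, $w=v$ on $B_d(z,s\exp(-1/\eta))$, and $|w-u|\le Ls\le r$.

Fix $x$ with $\tau:=d(x,z)>0$. On $B_d(x,\tau/4)$, the function $\chi$ has Lipschitz constant at most $4\eta/(3\tau)$, and we have $|\chi-\chi(x)|\le\eta/3$ and $|e|\le5L\tau/4$. Thus, on this ball, $(\chi-\chi(x))e$ has Lipschitz constant at most

$$\frac{4\eta}{3\tau}\cdot\frac{5L\tau}{4}+\frac{\eta L}{3}=2\eta L.$$

By McShane's formula, its restriction to the ball extends to a function $\tilde e$ on $X$ with $L_d(\tilde e)\le 2\eta L$. On the ball, $w$ coincides with $u+\chi(x)e+\tilde e\in\Omega$. This settles the first case.

In general, join $u$ to $v$ by a polygonal line in $\Omega$ with vertices $u=u_0,\dots,u_m=v$. Apply the first case to its segments in turn, with radii at most $r/m$. When passing from $u_i$ to $u_{i+1}$, choose the radius so small that the current function equals $u_i$ plus a constant on the ball of twice that radius. □

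The next theorem inserts prescribed functions at many points. In (b), it is essential that the index $j$ depends only on $x$ and not on $n$.

**Theorem 3.3.** *Let $\Omega_1\subseteq\Omega_2\subseteq\cdots$ be nonempty open connected subsets of $\operatorname{Lip}(d)$, with union $\Omega$. For each $k\ge1$, let $Z_k\subseteq X$ be $d$-separated, and let $v_{k,z}\in\Omega$ be given for each $z\in Z_k$. Then there is $f\colon X\to\mathbb R$ with the following properties.*

(a) *$f$ is a uniform limit of functions that are of class $\Omega$ at every point.*

(b) *For every $x\in X$ there are an index $j$, functions $u_n\in\Omega_j$ and numbers $t_n\to0^+$ such that*
$$t_n^{-1}\sup_{B[x,t_n]}|f-u_n|\to0.$$

(c) *For every $k$ and every $z\in Z_k$, there are $t\in(0,1/k]$ and $c\in\mathbb R$ such that $|f-v_{k,z}-c|\le2t/k$ on $B[z,t]$.*

*Proof.* Call a pair $(g,j)$ *admissible* if $j\colon X\to\{1,2,\dots\}$ is lower semicontinuous for $d$ and $g$ is of class $\Omega_{j(x)}$ at each $x$. Lower semicontinuity means here that $j\ge j(x)$ on a $d$-ball around each $x$.

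Fix $u_0\in\Omega_1$. Starting from $f_1:=u_0$, $j_1:=1$ and $r_0:=1$, we construct admissible pairs $(f_n,j_n)$ and positive functions $r_n$ such that

$$|f_{n+1}-f_n|\le r_n/n\quad\text{on }X.\tag{4}$$

The function $f_{2k+1}-v_{k,z}$ will be constant on a $d$-ball around each $z\in Z_k$.

*Choice of $r_n$.* Given $(f_n,j_n)$, let $R_n(x)$ be the supremum of those $r\in(0,1]$ for which $f_n$ coincides on $B_d(x,r)$ with a member of $\Omega_{j_n(x)}$. By admissibility, $R_n$ is $d$-locally bounded away from zero. If $n=2k+1\ge3$, we decrease $R_n(z)$ at each $z\in Z_k$ to a positive number such that $f_n-v_{k,z}$ is constant on $B_d(z,R_n(z))$. Since $Z_k$ is separated, $R_n$ stays locally bounded away from zero. Define

$$r_n(x):=\tfrac12\inf_{y\in X}\big(\min\{R_n(y),r_{n-1}(y)\}+d(x,y)\big).$$

Then $r_n$ is positive, $L_d(r_n)\le1/2$, $r_n\le R_n/2$ and $r_n\le r_{n-1}/2$.

*Return to $u_0$, for $n=2k-1$.* Let $\sigma>0$ be a lower bound for the distances between distinct points of $Z_k$. For each $z\in Z_k$, choose $s_z\in(0,\sigma/8]$ so small that on $B_d(z,2s_z)$

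$$j_n\ge j_n(z),\qquad r_n/n\ge s_z,\qquad f_n=u_z\ \text{ for some }u_z\in\Omega_{j_n(z)}.$$

Apply Lemma 3.2 in $\Omega_{j_n(z)}$ with $u=u_z$, $v=u_0$ and $r=s_z$. Let $f_{n+1}$ equal the resulting function on $B_d(z,2s_z)$, for each $z$, and let it equal $f_n$ elsewhere.

The balls $B_d(z,2s_z)$ are disjoint, and $f_{n+1}=f_n$ outside the $d$-closed set $\bigcup_zB_d[z,s_z]$. Hence $(f_{n+1},j_n)$ is admissible and (4) holds.

Now choose $s'_z\in(0,s_z]$ such that $f_{n+1}-u_0$ is constant on $B_d(z,2s_z')$. Put $j_{n+1}:=1$ on $\bigcup_zB_d[z,s'_z]$ and $j_{n+1}:=j_n$ elsewhere. This union is $d$-closed, so $(f_{n+1},j_{n+1})$ is admissible.

*Insertion of $v_{k,z}$, for $n=2k$.* For each $z\in Z_k$, choose $i_z$ with $v_{k,z}\in\Omega_{i_z}$. Choose $s''_z\in(0,s'_z/2]$ such that $r_n/n\ge s''_z$ on $B_d(z,2s''_z)$. On this ball, $j_n=1$ and $f_n=u_0+c_z$ for a constant $c_z$.

Apply Lemma 3.2 in $\Omega_{i_z}$ with $u=u_0+c_z$, $v=v_{k,z}$ and $r=s''_z$. On $B_d(z,2s_z'')$, let $f_{n+1}$ be the resulting function and put $j_{n+1}:=i_z$. Leave both functions unchanged elsewhere. Raising the index to a constant value on each of these open balls preserves lower semicontinuity. As before, the new pair is admissible and (4) holds.

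*The limit.* By (4) and the inequalities $r_{n+1}\le r_n/2$, the sequence $(f_n)$ converges uniformly to a function $f$ with $|f-f_n|\le2r_n/n$. This proves (a). Since $L_d(r_n)\le1/2$ and $d$ is dominated by the norm,

$$|f-f_n|\le 3r_n(x)/n\quad\text{on }B[x,r_n(x)].\tag{5}$$

Taking $n=2k+1$, $x=z$ and $t=r_n(z)\le2^{-n}$ gives (c).

Finally, fix $x\in X$. By construction, $j_{n+1}(x)>j_n(x)$ can occur only when $j_n(x)=1$. Thus the sequence $(j_n(x))$ either equals $1$ infinitely often or is eventually nonincreasing. In both cases it takes some value $j$ infinitely often. For those $n$, the function $f_n$ coincides on $B[x,r_n(x)]$ with a member of $\Omega_j$, because $r_n(x)<R_n(x)$. Now (b) follows from (5). □

## 4. Ioffe geometric subdifferential of functions without Fréchet subgradients

**Definition 4.1.** Let $S=(S_x)_{x\in X}$ be a family of nonempty subsets of $\mathbb B_X$. The *roughness* of a Lipschitz function $u$ relative to $S$ is

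$$\mathfrak r_S(u):=\inf_{x\in X,\ t>0}\ \sup_{h\in S_x}\Delta_tu(x;h).$$

We write $\mathfrak r(u)$ when $S_x=\mathbb B_X$ for all $x$.

Roughness is positively homogeneous and is unchanged by adding a continuous affine function. Also, $|\mathfrak r_S(u)-\mathfrak r_S(v)|$ is at most twice the Lipschitz constant of $u-v$. In particular, $\mathfrak r_S$ is continuous on each space $\operatorname{Lip}(d)$ of Section 3.

Our initial function is the average of a supremum and an infimum of linear functionals. The first two paragraphs of the proof follow Stegall [19].

**Lemma 4.2.** *Let $K\subseteq X^*$ be a convex $w^*$-compact set that fails the RNP. There is a Lipschitz function $\rho$ with $\partial_C\rho(x)\subseteq K$ for all $x$, $\mathfrak r(\rho)>0$ and $\mathfrak r(-\rho)>0$.*

*Proof.* Let $Y$ be a separable subspace such that $K|_Y$ is not separable. By transfinite induction, choose $p_\alpha\in K$, $\alpha<\omega_1$, so that $p_\alpha|_Y$ has positive distance from the span of its predecessors. Passing to an uncountable subfamily, we may assume that all these distances exceed some $\gamma>0$. Call a $\sigma(X^*,Y)$-open set *large* if it contains uncountably many $p_\alpha$. This topology is second countable on $K$. Hence, after discarding countably many indices, every $\sigma(X^*,Y)$-open set containing one $p_\alpha$ is large.

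Let $V_1,\dots,V_m$ be large sets, possibly with repetitions, and fix $i$. Pick $p_{\alpha_l}\in V_l$ for $l\ne i$, and then $p_\alpha\in V_i$ with $\alpha$ greater than all the $\alpha_l$. By the distance estimate, some $h_i\in\mathbb B_Y$ satisfies $\langle p_\alpha,h_i\rangle>\gamma$ and $\langle p_{\alpha_l},h_i\rangle=0$ for $l\neq i$. We can therefore shrink the sets, keeping them large, so that $\langle\cdot,h_i\rangle>\gamma$ on $V_i$ and $|\langle\cdot,h_i\rangle|<\gamma/8$ on the others. We do this for $i=1,\dots,m$ in turn.

Start with $X^*$ and repeat this operation, each time listing every set twice. Taking $w^*$-closures and intersecting with $K$, we obtain nonempty $w^*$-compact sets $K_s$ and vectors $h_s\in\mathbb B_X$, indexed by the nonempty binary words $s$. They satisfy $K_{s0}\cup K_{s1}\subseteq K_s$ and

$$\langle\cdot,h_s\rangle\ge\gamma\ \text{ on }K_s,\qquad|\langle\cdot,h_s\rangle|\le\gamma/8\ \text{ on }K_{s'}\quad(s'\ne s,\ |s'|=|s|).\tag{6}$$

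In particular, the sets of a given level are disjoint.

By compactness and Zorn's lemma, there is a minimal $w^*$-compact subset $C$ of $\bigcap_n\bigcup_{|s|=n}K_s$ that meets every $K_s$. Put $C_s:=C\cap K_s$. By minimality, every nonempty relatively $w^*$-open subset of $C$ contains some $C_s$. Define

$$\varphi(x):=\max_{p\in C_0}\langle p,x\rangle,\qquad\psi(x):=\min_{p\in C_1}\langle p,x\rangle,\qquad\rho:=\frac{\varphi+\psi}{2}.$$

Proposition 2.1(iii) gives $\partial_C\rho(x)\subseteq K$ for all $x$.

Fix $x\in X$ and $t>0$. The set $\{p\in C_0:\langle p,x\rangle>\varphi(x)-\gamma t/8\}$ is nonempty and relatively open in $C$, so it contains some $C_s$. The word $s$ starts with $0$. Take $h:=h_{s0}$, $p\in C_{s0}$ and $p'\in C_{s1}$. By (6),

$$\varphi(x+th)+\varphi(x-th)\ge\langle p,x+th\rangle+\langle p',x-th\rangle\ge2\varphi(x)+\tfrac58\gamma t.$$

Moreover, $|\langle\cdot,h\rangle|\le\gamma/8$ on $C_1$, so $|\Delta_t\psi(x;h)|\le\gamma/4$. It follows that $\Delta_t(-\rho)(x;h)\ge3\gamma/16$, and hence $\mathfrak r(-\rho)\ge3\gamma/16$. The same argument with the set $\{p\in C_1:\langle p,x\rangle<\psi(x)+\gamma t/8\}$ gives $\mathfrak r(\rho)\ge3\gamma/16$. □

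We now combine roughness with the gluing procedure.

**Proposition 4.3.** *Let $K\subseteq X^*$ be convex and $w^*$-compact, and assume that $X$ is separable or $K$ has nonempty interior. Let $S$ be as in Definition 4.1, and let $\rho$ be a Lipschitz function with $\partial_C\rho(x)\subseteq K$ for all $x$ and $\mathfrak r_S(\pm\rho)>0$. Then, for every nonempty, connected, relatively $w^*$-open set $W\subseteq K$, there is a Lipschitz function $f$ such that, for all $x\in X$ and both signs,*

$$\partial_Gf(x)=\operatorname{cl}^{w^*}W\qquad\text{and}\qquad\limsup_{t\to0^+}\ \sup_{h\in S_x}\Delta_t(\pm f)(x;h)>0.\tag{7}$$

*Proof. Step 1: the pseudometric.* If $X$ is separable, take a $w^*$-dense sequence $(q_i)_{i\ge1}$ in $K$ and put $p_0:=\sum_i2^{-i}q_i\in K$. Otherwise, let $p_0$ be an interior point of $K$. Subtracting $p_0$ from $K$, $W$ and $\rho$, we may assume that $p_0=0$. Set

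$$Q:=K\cap(-K),\qquad D:=\{\tau q:\ 0\le\tau<1,\ q\in K\cap\operatorname{span}Q\}.$$

The set $D$ is convex and $w^*$-dense in $K$. Indeed, in the separable case $2^{-i}q_i\in K$ and $-2^{-i}q_i=\sum_{l\ne i}2^{-l}q_l\in K$, so $q_i\in\operatorname{span}Q$. In the other case $\operatorname{span}Q=X^*$.

Any two points of $D\cap W$ are joined by a polygonal line in $D\cap W$. To see this, cover $W$ by nonempty convex relatively $w^*$-open subsets of $K$ contained in $W$. By connectedness, any two members of the cover are linked by a finite chain of overlapping members. Each overlap meets $D$, and each member meets $D$ in a convex set.

Choose $\lambda\in(0,1]$ so small that

$$d(x,y):=\lambda\big(\sigma_Q(x-y)+|\rho(x)-\rho(y)|\big)\le\|x-y\|.$$

The space $\operatorname{Lip}(d)$ contains $\rho$ and $D$.

*Step 2: the sets $\Omega_j$.* Let $\mathcal O$ be the interior in $\operatorname{Lip}(d)$ of the set of functions $u$ with $\partial_Cu(x)\subseteq W$ for all $x$. Put $R:=\max_{q\in K}\|q\|$ and

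$$u_{p,a}:=(1-a)p+a\rho\qquad(p\in D,\ 0<a<1).$$

We claim that

$$p\in D\cap W\ \text{ and }\ 4aR<\operatorname{dist}(p,K\setminus W)\quad\Longrightarrow\quad u_{p,a}\in\mathcal O,\tag{8}$$

where the distance to the empty set is $+\infty$.

Write $p=\tau q$ with $0\le\tau<1$ and $q\in K$. Choose $\varepsilon\in(0,a]$ with $(1-a)\tau+a+2\varepsilon\le1$, and let $L_d(u-u_{p,a})\le\varepsilon$. Since $0\le\sigma_Q\le\sigma_K$ and $\varepsilon\le a$,

$$\begin{aligned}u(x)-u(y)&\le(1-a)\langle p,x-y\rangle+a(\rho(x)-\rho(y))+\varepsilon|\rho(x)-\rho(y)|+\varepsilon\sigma_Q(x-y)\\&\le(1-a)\langle p,x-y\rangle+(a+2\varepsilon)\sigma_K(x-y).\end{aligned}$$

Thus $\partial_Cu(x)\subseteq(1-a)p+(a+2\varepsilon)K$ for all $x$. This set is contained in $K$, because $0\in K$, and it lies within distance $4aR$ of $p$. It is therefore contained in $W$, which proves (8).

Fix $\bar p$ and $\bar a$ satisfying the hypothesis of (8), and put $u_0:=u_{\bar p,\bar a}$. Choose $b>0$ smaller than both numbers $\mathfrak r_S(\pm u_0)$. Let $\Omega_j$ be the component of $u_0$ in the open set

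$$\{u\in\mathcal O:\ \mathfrak r_S(u)>b/j,\ \ \mathfrak r_S(-u)>b/j\}.$$

The sets $\Omega_j$ are open, connected and increasing. Denote their union by $\Omega$.

For each $p\in D\cap W$, we have $u_{p,a}\in\Omega$ for all small $a>0$. Indeed, join $\bar p$ to $p$ by a polygonal line $\Gamma\subseteq D\cap W$. By compactness, $\operatorname{dist}(\Gamma,K\setminus W)>0$. Take $a\le\bar a$ with $4aR$ smaller than this distance. Starting at $u_0$, first decrease $\bar a$ to $a$, and then move $\bar p$ along $\Gamma$. By (8), this path stays in $\mathcal O$. Along it, $\mathfrak r_S(\pm u)\ge a\,\mathfrak r_S(\pm\rho)>0$. Hence it lies in some $\Omega_j$.

*Step 3: the sets $Z_k$.* The $w^*$-topology of $K$ has a base of cardinality at most $\operatorname{dens}X$. So there is a set $P\subseteq D\cap W$, of at most this cardinality, that is $w^*$-dense in $W$. We choose $d$-separated sets $Z_k$ and labels $p_{k,z}\in P$, $z\in Z_k$, with the following property:

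$(\ast)$ for all $x\in X$ and $p\in P$, there are $k_i\to\infty$ and $z_i\in Z_{k_i}$ with $z_i\to x$ and $p_{k_i,z_i}=p$.

If $X$ is separable, let $X_0$ be a countable dense subset. List the pairs $(z,p)\in X_0\times P$ so that each appears infinitely often. If $(z,p)$ is the $k$-th pair, put $Z_k:=\{z\}$ and $p_{k,z}:=p$.

If $X$ is not separable, then $Q$ contains a ball, so $d$ is Lipschitz equivalent to the norm distance. Riesz's lemma and transfinite induction give a $\frac12$-separated family $(e_p)_{p\in P}$ in $\mathbb B_X$. Let $A_k$ be a maximal $\frac1k$-separated subset of $X$. Let $Z_k$ consist of the points $y+e_p/(4k)$ with $y\in A_k$ and $p\in P$, and give such a point the label $p$. This set is $\frac1{8k}$-separated in norm, and $(\ast)$ holds.

For $z\in Z_k$ with label $p$, put $v_{k,z}:=u_{p,a}$, where $a$ is so small that $u_{p,a}\in\Omega$ and $2aR\le1/k$. Let $f$ be the function given by Theorem 3.3.

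*Step 4: verification.* By Theorem 3.3(a) and Lemma 2.3, $f$ is Lipschitz and $\partial_Gf(x)\subseteq\operatorname{cl}^{w^*}W$ for all $x$.

Let $z\in Z_k$ have label $p$. The function $v_{k,z}-p$ is $\frac1k$-Lipschitz. By Theorem 3.3(c), there is $t\in(0,1/k]$ such that $f-p$ differs from a constant by at most $3t/k$ on $B[z,t]$. Ekeland's variational principle gives a point $y\in B[z,t/2]$ that minimizes $f-p+\frac{12}k\|\cdot-y\|$ over $B[z,t]$. By Proposition 2.1(ii),

$$\operatorname{dist}(p,\partial_Gf(y))\le12/k.$$

Together with $(\ast)$ and Proposition 2.1(i), this shows that $P\subseteq\partial_Gf(x)$ for every $x$. The equality in (7) follows.

Finally, fix $x$ and take $j$, $u_n$ and $t_n$ from Theorem 3.3(b). Then

$$\sup_{h\in S_x}\Delta_{t_n}(\pm f)(x;h)\ \ge\ \frac bj-\frac4{t_n}\sup_{B[x,t_n]}|f-u_n|,$$

and the right-hand side tends to $b/j>0$. This completes the proof of (7). □

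We can now prove the main result.

**Theorem 4.4.** *Let $K\subseteq X^*$ be nonempty, convex and $w^*$-compact, and assume that $X$ is separable or $K$ has nonempty interior. The following assertions are equivalent.*

(a) *$K$ fails the RNP.*

(b) *There is a Lipschitz function $f\colon X\to\mathbb R$ with $\partial_Ff(x)=\emptyset$ and $\partial_Cf(x)=K$ for all $x\in X$.*

(c) *For every nonempty, connected, relatively $w^*$-open set $W\subseteq K$, there is a Lipschitz function $f\colon X\to\mathbb R$ such that*
$$\partial_Ff(x)=\partial_F(-f)(x)=\emptyset\quad\text{and}\quad\partial_Gf(x)=\operatorname{cl}^{w^*}W,\qquad\forall x\in X.$$

*Proof.* Lemma 4.2, Proposition 4.3 and (2) show that (a) implies (c). Taking $W=K$ and using Proposition 2.1(i) shows that (c) implies (b).

Suppose that $K$ has the RNP and that $\partial_Cf\equiv K$. If $K$ has nonempty interior, then $X$ is Asplund. If $X$ is separable, then $K$ is norm separable, and it contains the $w^*$-closure of the set of Gâteaux derivatives of $f$. In either case, Proposition 2.2 gives a point at which $\partial_Ff$ is nonempty. Hence (b) implies (a). □

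Taking $W=K=\mathbb B_{X^*}$ answers the existence question of [17].

**Corollary 4.5.** *A Banach space $X$ carries a saturated function with everywhere empty Fréchet subdifferential if and only if it is not Asplund. In that case, the function can be chosen so that*

$$\partial_Ff(x)=\partial_F(-f)(x)=\emptyset\quad\text{and}\quad\partial_Gf(x)=\partial_Cf(x)=\mathbb B_{X^*},\qquad\forall x\in X.$$

This applies to $\ell^1$, $C[0,1]$ and $L^1[0,1]$. These spaces are separable, hence weakly compactly generated and $\beta$-smooth for the Hadamard bornology.

We next determine when the geometric subdifferential can improve on the Clarke subdifferential for such functions.

**Theorem 4.6.** *Let $X$ and $K$ be as in Theorem 4.4, and suppose that $K$ fails the RNP. Let $\mathcal F$ be the class of functions described in assertion* (b) *of that theorem, and put $E:=\operatorname{cl}^{w^*}\operatorname{ext}K$.*

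(i) *Every $f\in\mathcal F$ satisfies $E\subseteq\partial_Gf(x)$ for all $x$.*

(ii) *For every $q\in K\setminus E$, there is $f\in\mathcal F$ such that $\partial_Gf$ is constant and does not contain $q$.*

*Consequently, $\partial_Gf\equiv K$ for all $f\in\mathcal F$ if and only if $\operatorname{ext}K$ is $w^*$-dense in $K$.*

*Proof.* Assertion (i) follows from Proposition 2.1(i) and Milman's converse to the Krein–Milman theorem.

For (ii), note that $K$ is infinite-dimensional. Choose a $w^*$-continuous linear map $\pi\colon X^*\to\mathbb R^m$ such that $\pi q\notin\pi(E)$ and $\pi(K)$ has dimension at least two. Then $\pi(K)\setminus\{\pi q\}$ is polygonally connected.

Fix a point of $\pi(E)$. For small $\varepsilon>0$, let $V_\varepsilon$ be its component in $\pi(K)\setminus B[\pi q,\varepsilon]$. These sets are relatively open in $\pi(K)$, and they increase to $\pi(K)\setminus\{\pi q\}$ as $\varepsilon\downarrow0$. By compactness, one of them contains $\pi(E)$.

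For this $\varepsilon$, put $W:=K\cap\pi^{-1}(V_\varepsilon)$. This set is relatively $w^*$-open. It is connected, because $\pi\colon K\to\pi(K)$ is a closed map with connected fibers. Also, $E\subseteq W$ and $q\notin\operatorname{cl}^{w^*}W$. The function given by Theorem 4.4(c) satisfies $\partial_Cf\equiv\overline{\operatorname{co}}^{w^*}W=K$, so it has the required properties. □

Both alternatives occur for classical dual balls. For $\ell^1$ and $C[0,1]$, the extreme points form a $w^*$-closed set that omits $0$. These spaces therefore carry saturated functions without Fréchet subgradients for which every point is Clarke critical and no point is critical for $\partial_G$. For $L^1[0,1]$, the extreme points are $w^*$-dense in the dual ball, so $\partial_Gf\equiv\mathbb B_{X^*}$ for every saturated $f$.

In the spaces $\ell^\infty(T)$ of semi-infinite programming, a stronger conclusion holds.

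**Corollary 4.7.** *Let $T$ be infinite and $X=\ell^\infty(T)$. There is a nonexpansive function $f$ such that*

$$\partial^-f(x)=\partial^-(-f)(x)=\emptyset\quad\text{and}\quad\partial_Gf(x)=\partial_Cf(x)=\mathbb B_{X^*},\qquad\forall x\in X.$$

*In particular, all the viscosity subdifferentials of $f$ are everywhere empty.*

*Proof.* Take pairwise distinct points $\xi_n,\zeta_n\in T$ and define the nonexpansive function

$$\rho(x):=\tfrac12\Big(\limsup_nx(\xi_n)+\liminf_nx(\zeta_n)\Big).$$

Given $x$, choose a subsequence of $(\xi_n)$ along which $x$ tends to its upper limit. Let $h$ alternate between $1$ and $-1$ along this subsequence and vanish elsewhere. Then $\Delta_t(-\rho)(x;h)\ge1$ for all $t>0$. In the same way, $(\zeta_n)$ gives $h'\in\mathbb B_X$ with $\Delta_t\rho(x;h')\ge1$ for all $t>0$. Apply Proposition 4.3 with $S_x:=\{h,h'\}$ and $W=K=\mathbb B_{X^*}$, and use (3). □

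The positive number $b/j$ in the proof of Proposition 4.3 depends on the point. Our last theorem shows that this is unavoidable in general. By a *$w^*$-slice* of $\mathbb B_{X^*}$ we mean a set $\{x^*\in\mathbb B_{X^*}:\langle x^*,e\rangle>1-\alpha\}$ with $\|e\|=1$ and $\alpha>0$. Condition (a) below is the dual form of roughness of the norm (see [8]).

**Theorem 4.8.** *The following assertions are equivalent.*

(a) *There is $\delta>0$ such that every $w^*$-slice of $\mathbb B_{X^*}$ has diameter greater than $\delta$.*

(b) *There are a saturated function $f$ on $X$ and $\varepsilon>0$ with $\partial_{F,\varepsilon}f\equiv\emptyset$.*

*If $\mathbb B_{X^*}$ is $w^*$-sequentially compact, they are also equivalent to:*

(c) *There is a saturated function $f$ on $X$ with $\partial_Mf\equiv\emptyset$.*

*Proof.* Assume (a). Write a given $x$ as $\|x\|e$ with $\|e\|=1$. Choose $x^*,y^*$ in the slice determined by $e$ and $\alpha$, and $h\in\mathbb B_X$, with $\langle x^*-y^*,h\rangle>\delta$. Then

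$$\|x+th\|+\|x-th\|\ge2(1-\alpha)\|x\|+t\delta.$$

Since $\alpha>0$ is arbitrary, $\mathfrak r(-\|\cdot\|)\ge\delta$.

Consider the functions $-\theta\|\cdot-z\|$ with $z\in X$ and $\frac12\le\theta<1$. A convex combination of two of them has roughness at least $\delta/4$, because both terms are concave and one of the two norms has coefficient at least $1/4$ in absolute value. Taking for $d$ the norm distance, we see that all these functions lie in one component $\Omega$ of

$$\{u\in\operatorname{Lip}(d):\ L_d(u)<1,\ \ \mathfrak r(u)>\delta/5\}.$$

Apply Theorem 3.3 with $\Omega_j=\Omega$, with $Z_k$ a maximal $\frac1k$-separated set, and with $v_{k,z}=-\frac k{k+1}\|\cdot-z\|$.

The resulting function $f$ is nonexpansive by part (a) of that theorem. By part (b) and (2), $\partial_{F,\varepsilon}f\equiv\emptyset$ for $\varepsilon<\delta/10$. By part (c), for each $z\in Z_k$ there is $t\in(0,1/k]$ such that

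$$\frac{f(z)-f(z-th)}t\ge\frac k{k+1}-\frac4k\qquad\text{whenever }\|h\|=1.$$

Every point lies within $1/k$ of $Z_k$. Hence the Clarke directional derivative of $f$ equals $1$ at every point and in every unit direction. So $f$ is saturated, and (b) holds. Clearly (b) implies (c).

Now suppose that (a) fails, and let $f$ be saturated. We use a quantitative form of an argument of Fitzpatrick [9]. Fix $\varepsilon>0$ and a nonempty open set $O\subseteq X$. Choose a slice $\Sigma$ of diameter at most $\varepsilon$, determined by $e$ and $\alpha$. Fix $e^*\in\Sigma$ and put $\tau:=\alpha/3$.

By saturation, $O$ contains a segment of direction $e$ along which the average slope of $f$ exceeds $1-\varepsilon\tau$. So there is $x\in O$ such that $t\mapsto f(x+te)$ has derivative greater than $1-\varepsilon\tau$ at $0$.

For small $h\ne0$, put $t:=\|h\|/\tau$ and choose $x^*\in\mathbb B_{X^*}$ with $\langle x^*,te-h\rangle=\|te-h\|$. Then $\langle x^*,e\rangle\ge1-2\tau$, so $x^*\in\Sigma$. Therefore

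$$\begin{aligned}f(x+h)&\ge f(x+te)-\|te-h\|\\&\ge f(x)-\varepsilon\tau t+\langle x^*,h\rangle\\&\ge f(x)+\langle e^*,h\rangle-2\varepsilon\|h\|.\end{aligned}$$

Thus, for every $\varepsilon>0$, the set $\partial_{F,2\varepsilon}f(x)$ meets $\mathbb B_{X^*}$ for a dense set of points $x$. So (b) fails. If $\mathbb B_{X^*}$ is $w^*$-sequentially compact, passing to subsequences shows that $\partial_Mf$ is everywhere nonempty, so (c) fails too. □

For example, the space $\ell^1\oplus_2\mathbb R$ is not Asplund, but its dual ball has arbitrarily small $w^*$-slices. On this space, the function of Corollary 4.5 has no Fréchet subgradient, although for each $\varepsilon>0$ it has $\varepsilon$-subgradients on a dense set.

**Remark 4.9.** Suppose that the space $X$ itself has the Radon–Nikodým property, as $\ell^1$ does. Then the functions with $\partial_Ff\equiv\emptyset$ are nowhere dense among the nonexpansive functions, for uniform convergence on bounded sets.

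Indeed, let $g$ be nonexpansive and $\eta>0$. The function $\tilde g:=\min\{g,\ g(0)-\eta+\|\cdot\|\}$ is nonexpansive and within $\eta$ of $g$. On $B[0,\eta/2]$ it equals the norm plus a constant. Let $f$ be nonexpansive and within $\eta/8$ of $\tilde g$ on this ball. Stegall's variational principle [20] gives an arbitrarily small $x^*$ such that $f-x^*$ attains its minimum over the ball. For small $x^*$ the minimizer is interior, and $x^*$ is a Fréchet subgradient of $f$ there.

## 5. Final comments

The two defects discussed in [17] can occur together in every space in which the first one can occur at all. Whether the geometric subdifferential can then retain more information than the Clarke subdifferential depends on the norm, through the extreme points of the dual ball. The spaces $\ell^1$ and $L^1[0,1]$ fall on opposite sides of this alternative, so neither $\beta$-smoothness nor weak compact generation decides it.

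The functions of Theorem 4.4(c) cannot be touched, from above or from below, by a Fréchet differentiable function. They are therefore viscosity solutions, in the Fréchet sense, of every first order Hamilton–Jacobi equation on $X$.

Our results have two limitations. First, Theorem 4.4 does not cover sets with empty interior in the dual of a nonseparable space. Its hypothesis is used in Steps 1 and 3 of Proposition 4.3, and we do not know whether it can be removed. Second, Theorem 4.4(c) provides a large family of constant geometric subdifferentials, but we do not claim that it lists all of them.
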